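# The Price of Rotating Equally: An Exact Head-Count Exponent for Sharing RoPE Frequencies in One Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) normally rotates all attention heads at the same frequencies. Giving each head its own frequencies improves language models, but it has not been known how much of this freedom can be recovered with more heads, sharper attention or a stronger readout. We determine the exchange rate for one attention layer, read at a marked query token. Let the context length $L$ and the head dimension tend to infinity, and let the head dimension, the logit scale and the Lipschitz constant of the readout be $L^{o(1)}$. For fixed $H$, consider imitating $H$ heads that have their own frequencies by heads of asymptotically the same dimension that share one learned schedule. We prove that the worst-case number of heads required has exponent exactly $1-1/H$ in $L$. With $G$ learned schedules the exponent is $1-1/\lceil H/G\rceil$, and with the best schedule fixed in advance it is $1$. Without any bound on the logits, a polynomial lower bound remains whenever $G<H$.

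## 1 Introduction

RoPE (Su et al., 2021) rotates pairs of query and key coordinates by angles proportional to position. Its list of frequencies, the *schedule*, is usually common to all heads. Wang et al. (2026) proposed AdaRoPE, in which each head learns its own frequencies (AdaFreq) and its own length-dependent temperature (AdaScale). In their experiments it beats a fixed schedule, a learned base, and a learned schedule shared by all heads. They attribute the gain to a limitation of sharing itself.

Their theory leaves this explanation open in two respects.

First, it bounds a weighted mean of the frequencies in one head that retrieves a token from a window. Different heads can weight a common schedule differently, so the bound does not rule out sharing.

Second, a layer need not assign one head to each job. Heads can cooperate, the softmax creates combinations of the available frequencies, and a feed-forward network can process the results. A separation between the architectures must allow for all three.

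We therefore ask how many heads a shared-frequency layer needs to do everything that an AdaRoPE layer does. Our results concern a single layer, a fixed number $H$ of heads to be imitated, and a head dimension that tends to infinity but is $L^{o(1)}$. Logit scales and readout Lipschitz constants are $L^{o(1)}$ unless stated otherwise.

- **An Exact Exponent.** At asymptotically equal head dimension, the worst-case head count has exponent $1-1/H$ in $L$. Two heads that rotate differently can be worth about $\sqrt L$ heads that rotate equally. For $G$ schedules the exponent is $1-1/\lceil H/G\rceil$ (Theorem 1).
- **Scaling Does Not Replace Rotation.** The lower bound allows a separate temperature for every head (Theorem 2). A polynomial bound holds even for unlimited temperatures, as long as the shared schedule is shorter by a constant factor than the schedules it replaces laid end to end (Theorem 3).
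- **A Matching Simulation.** The Chinese remainder theorem packs the frequencies of several heads into one schedule. The resulting simulation works for every AdaRoPE layer and every context (Theorem 4).
- **Dependence on the Spread.** If all heads stay within $\pi/W$ of a reference schedule, with $W\le L^{1-\Omega(1)}$, both bounds hold with $L/W$ in place of $L$.

| Frequencies of the imitating layer | Exponent of $L$ in the head count |
|---|---|
| Best schedule fixed in advance | $1$ |
| One learned schedule | $1-1/H$ |
| $G$ learned schedules | $1-1/\lceil H/G\rceil$ |
| $H$ learned schedules | $0$ |

## 2 Preliminaries and Related Work

### 2.1 Rotary Attention Layers

An input consists of a query token $x_0\in\mathcal Q$ and context tokens $x_1,\dots,x_L\in\mathcal X$, where $x_t$ lies $t$ positions before the query. The alphabets $\mathcal Q$ and $\mathcal X$ are disjoint, as in the retrieval task of Wang et al. (2026).

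For query $x$, a head with $m$ rotary pairs and schedule $\theta\in\mathbb R^m$ gives a token $y$ at lag $t$ the logit

$$
s(x,y,t)=b(x,y)+\operatorname{Re}\sum_{f=1}^m \mathsf q_f(x)\,\overline{\mathsf k_f(y)}\,e^{\mathrm i\theta_f t}. \tag{1}
$$

Here $\mathsf q_f,\mathsf k_f$ are arbitrary complex functions of the token, and $b$ is the inner product of any unrotated coordinates. The temperature is absorbed into the query. The head outputs

$$
o=\sum_{t=0}^L\alpha_t\,v(x_t),\qquad \alpha_t\propto e^{s(x_0,x_t,t)},\qquad \sum_t\alpha_t=1,
$$

where the values $v(y)$ lie in a Euclidean unit ball of any dimension.

A *layer* with $N$ heads outputs $\Phi(x_0,o_1,\dots,o_N)$ for some readout $\Phi$. We track two quantities.

- The **logit scale** $B$ bounds $|b(x,y)|+\sum_f|\mathsf q_f(x)||\mathsf k_f(y)|$ over all heads and tokens.
- The **gain** $\Lambda$ bounds the Lipschitz constant of $\Phi$ in each $o_j$ separately.

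The readout is otherwise unrestricted. It may contain an output projection and a feed-forward network of any size. Some restriction on it is unavoidable, since one very sharp head can write a whole binary context into the digits of its output.

### 2.2 Frequency Sharing

A layer *has $G$ schedules* if its heads fall into at most $G$ groups and the heads of each group use the same $\theta$. The shared-frequency ablation of Wang et al. (2026) has $G=1$. Their grouped-query implementation has one schedule per key–value group (Ainslie et al., 2023).

The closest earlier separation is that of Amsel et al. (2024), who show that imitating one full-rank head can take very many low-rank heads. Our imitating heads have at least the dimension of the originals, and any one of them could copy any one original exactly. The only obstruction is that they must agree on a schedule. Appendix A discusses other work.

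## 3 The Price of Sharing

We first state the exact exponent. We then give the lower bounds, followed by the construction that matches them.

**Standing Assumptions.** We let $L\to\infty$ with $H$ and $G$ fixed, and put $g=\lceil H/G\rceil$. The number of pairs satisfies $m\to\infty$ and $m=L^{o(1)}$. The reference schedule $\bar\theta\in\mathbb R^m$ is arbitrary. The integer $W$ satisfies $1\le W\le L^{1-c_0}$ for a fixed $c_0>0$, and

$$
n=\lfloor L/W\rfloor .
$$

A *target* is a layer with $H$ heads of $m$ pairs whose frequencies satisfy $|\omega_{h,f}-\bar\theta_f|\le\pi/W$. For $W=1$ this is no restriction, because frequencies matter only modulo $2\pi$. A sequence of layers is *moderate* if its logit scale and gain are at most $L^{o(1)}$. Approximation is uniform over inputs.

**Theorem 1 (Exact price of sharing).** *Under the standing assumptions:*

*(i) Every moderate target is approximated to error $o(1)$ by a moderate layer with $G$ schedules, $(1+o(1))m$ pairs per head, and at most $n^{1-1/g+o(1)}$ heads.*

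*(ii) For every $\varepsilon>0$ there is a moderate target with the following property. Every moderate layer with $G$ schedules and $(1+o(1))m$ pairs per head that approximates it to error $1/4$ has at least $n^{1-1/g-\varepsilon}$ heads for large $L$.*

*(iii) For a schedule fixed before the target, both statements hold with exponent $1$ in place of $1-1/g$. The lower bound holds for every such schedule. The upper bound uses one that depends only on $\bar\theta,L,W$ and on bounds for the target's logit scale and gain.*

The proof is in Appendix D.5.

**Remark 1 (Small deviations suffice).** Let $\bar\theta$ be standard RoPE with base $10^4$ and let $W=\lceil 10^6\pi\rceil$. Every target frequency is then within one percent of its standard value. Since $n=\Theta(L)$, the exponent is the same as for unrestricted frequencies.

**Remark 2 (The exponent is not a parameter count).** With $H=3$ and $G=2$, only a third of the frequency parameters are removed, but the exponent is $1/2$.

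### 3.1 Necessity of Many Heads

Our hard task modifies the window retrieval task of Wang et al. (2026). It allows several needles, and it replaces the window by the set of lags that a head prefers.

**Needle Retrieval from a Pattern (NRP).** Independently for $h\le H$ and $f\le m$, draw $\omega_{h,f}$ uniformly from $\bar\theta_f+[-\pi/W,\pi/W)$ and $\phi_{h,f}$ uniformly from $[0,2\pi)$. For $z\in\{1,\dots,n\}$, call lag $Wz$ *slot* $z$, and define

$$
u_h(z)=\sum_{f=1}^m\cos(\omega_{h,f}Wz+\phi_{h,f}).
$$

Each slot holds `NEEDLE` or `BG`, all other lags hold `BG`, and the query is an index $h\le H$. The answer is `YES` if some needle has $u_h(z)\ge\tau$. It is `NO` if every needle has $u_h(z)\le\tau-1$. A layer *solves* the task if it outputs at least $2/3$ on `YES` inputs and at most $1/3$ on `NO` inputs.

The threshold depends on a constant $\sigma\in(0,1/4]$. Put

$$
k=\min\{m,\lfloor(\sigma/4)\ln n\rfloor\}.
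$$

Choose $\tau\in\sqrt{mk/8}+\{0,\dots,m-1\}$ to maximize $\mathbb P(\tau\le u_1(1)<\tau+1)$. In particular $\tau\le m$.

**A Head-wise Solution.** Let $\lambda=2\ln(100HL)$. Head $h$ gives a needle in slot $z$ the logit $\lambda(u_h(z)-\tau+\frac12)$ under query $h$, and $-\lambda/2$ under other queries. All other tokens get logit $0$. Needles have value $1$, other tokens have value $0$, and the readout adds the heads.

On a `YES` input, head $h$ outputs at least $1-Le^{-\lambda/2}\ge0.99$. On a `NO` input, the sum is at most $HLe^{-\lambda/2}=0.01$. This target has gain $1$ and logit scale $O(m\log L)$, and any layer within $1/4$ of it solves NRP.

In the next two theorems the solving layer may be chosen after the task is drawn.

**Theorem 2 (Lower bound at bounded logit scale).** *Make the standing assumptions, fix $\beta>0$, and consider layers with at most $\beta m$ pairs per head.*

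*(i) Let $0<\varepsilon<1-\beta/g$. There are constants $\sigma,\eta>0$ such that, with probability $1-o(1)$, every layer with $G$ schedules and $B\le n^\eta$ that solves NRP satisfies*

$$
N\Lambda\ge n^{1-\beta/g-\varepsilon}.
$$

*(ii) Let $0<\varepsilon<1$. Let $\Theta$ be a set of schedules, fixed before the task, that can be covered by $n^{o(m)}$ cubes of side $L^{-2}$. There are constants $\sigma,\eta>0$ such that, with probability $1-o(1)$, every layer with all schedules in $\Theta$ and $B\le n^\eta$ that solves NRP satisfies $N\Lambda\ge n^{1-\varepsilon}$.*

The proof is in Appendix D.2.

**Remark 3 (Learning the base).** The geometric schedules $(1,r,r^2,\dots)$ with $0\le r\le1$ are covered by $O(mL^2)=n^{O(1)}$ such cubes. Part (ii) therefore applies when every head learns its own base, even for $H=1$.

**Theorem 3 (Lower bound at any logit scale).** *Make the standing assumptions and fix $0<\beta<g$. There is a constant $\sigma>0$ such that, with probability $1-o(1)$, every layer with $G$ schedules and at most $\beta m$ pairs per head that solves NRP satisfies $N\Lambda\ge n^{\sigma/2}$.*

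The proof is in Appendix D.3.

**Remark 4 (Implication for scaling and dimension).** For fixed parameters, AdaScale multiplies logits by a power of $\log L$, which Theorem 2 permits. Theorem 3 shows that no faster growth removes the polynomial cost. Its condition $\beta<g$ is sharp: with $gm$ pairs we can concatenate the schedules of $g$ heads, and then $H$ heads suffice.

**Idea of the Proofs.** Counting all parameters of the imitating layer gives nothing, because it has far more than the target. We show instead that a *constant* number of its heads already reveal most of the target's frequencies.

If the layer has few heads, one of them must notice a new needle in many different slots despite a crowd of distractors. That head singles out a set of at least $K$ slots on which many target frequencies have large Fourier coefficients. Each such coincidence carries about $\log K$ bits. Repeating the argument reveals almost all the frequencies of $g$ target heads from a single group.

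The weights of these few heads are cheap to describe, so the information must come from the group's schedule. This forces roughly $gm\log K\le\beta m\log n$. Hence about $n/K\ge n^{1-\beta/g}$ heads are needed.

### 3.2 Design of the Simulation

**Theorem 4 (Simulation with shared frequencies).** *Consider a target with logit scale at most $B_0$, where $B_0\ge1$. Let $0<\varepsilon\le1/10$, let $J$ be an integer with $1\le J\le\ln L$, and put $X=B_0\varepsilon^{-1}L^{1/J}\ln L$. Some layer with $G$ schedules and at most $m+gJ$ pairs per head outputs all $H$ head outputs of the target, each to error $O(\varepsilon)$ on every input, with*

$$
N\le X^C n^{1-1/g},\qquad B\le X^C,\qquad \Lambda=O(\varepsilon^{-2}).
$$

*Here $C$ depends only on $H$. Each head also uses one extra unrotated coordinate and one extra value coordinate. The same holds with $N\le X^Cn$ for a single schedule that depends only on $\bar\theta,L,W,B_0,\varepsilon,J$.*

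The proof is in Appendix D.4.

**Packing the Frequencies.** Take $W=1$ and $\bar\theta=0$ for illustration. Round the frequencies to multiples of $2\pi/Q$, where $Q=p_1\cdots p_g$ is a product of primes of size about $L^{1/g}$. On a residue class modulo $Q/p_h$, the frequency $2\pi a/Q$ matters, up to a constant phase, only through $a\bmod p_h$. One integer $a$ can match a different head modulo each prime.

**Splitting the Context.** We replace head $h$ by a few heads for each of its roughly $L^{1-1/g}$ residue classes. The extra rotary pairs select the class. Attention to the query token measures each class's softmax normalizer, which lets the readout merge the pieces.

### 3.3 Scope

The results concern what one layer can represent, in the worst case over targets and inputs. They say nothing about training, or about how often patterns like NRP occur in text. They are asymptotic, and the proofs give small values of $\eta$ and $\sigma$. The lower bounds do not apply once an earlier layer has written positions into the tokens.

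## 4 Conclusion

In one attention layer with moderate logits and readout, and with growing but subpolynomial head dimension, the worst-case cost of making $g$ heads share a schedule has exponent $1-1/g$ in the context length. Head-wise temperatures within that range do not lower it. This gives a precise sense in which head-wise frequencies add representational power. We leave open the exact exponent at unlimited logit scale, where we prove only that it is positive for $g\ge2$, and the effect of depth.

## References

- J. Ainslie et al. GQA: Training generalized multi-query transformer models from multi-head checkpoints. EMNLP, 2023.
- N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- F. Barbero et al. Round and round we go! What makes rotary positional encodings useful? ICLR, 2025.
- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.
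- T. Dao et al. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. NeurIPS, 2022.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
- R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS, 2000.
- A. Guo, T. Huang, C. Yang, and Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- B. Heo, S. Park, D. Han, and S. Yun. Rotary position embedding for vision transformer. ECCV, 2024.
- S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.
- P. Karypis, S. O'Brien, S. Kadekodi, R. Zhu, and J. McAuley. LeRoPE: Learnable RoPE frequencies improve language modeling. arXiv:2607.10134, 2026.
- J. R. Lee. Covering the large spectrum and generalized Riesz products. arXiv:1508.07109, 2015.
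- R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.
- S. Wang, Y. Zheng, T. Zhu, S. Chen, S. Liu, S. Zheng, and J. Li. AdaRoPE: Not all attention heads should rotate and scale equally. ICML, 2026. arXiv:2607.19363.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
- X. Wu, S. Liu, and A. Jadbabaie. How data shapes RoPE frequency usage: From positional scale matching to length generalization. arXiv:2607.07678, 2026.

## A Additional Related Work

**Rotary frequencies.** Learned frequencies also appear in Heo et al. (2024) and Karypis et al. (2026). Barbero et al. (2025) and Wu et al. (2026) study which frequencies a model uses and why. Jerad et al. (2026) study RoPE through formal languages. Guo et al. (2026) build a copying circuit from heads with distinct prime periods, and note that these heads merge into one of larger rotary dimension. We use primes for a different purpose, namely to store several arbitrary frequencies in one.

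**Lower bounds for attention.** Sanford et al. (2023) bound the product of head count, dimension and precision through communication complexity. Rajaraman et al. (2026) count polynomial sign patterns to show that most Boolean functions need exponentially many heads. Our target has only $O(Hm)$ parameters, so a count over whole layers cannot give our bounds. Tracking the effect of changing one token, as in Lemma 3, goes back at least to Hahn (2020).

**Techniques.** Proposition 1 is an encoding argument in the spirit of Gennaro and Trevisan (2000). Lemma 2 is a version of Chang's lemma (2002) for random frequencies, and its first step is the entropy argument of Lee (2015). Theorem 3 uses Warren's bound (1968) and Dudley's sampling argument (1978). Merging partial softmax outputs through their normalizers is standard in blockwise attention (Dao et al., 2022).

## B Notation

We write $[n]=\{1,\dots,n\}$ and give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its uniform probability measure. For nonempty $A\subseteq[n]$, let

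$$
\widehat A(\xi)=\frac1{|A|}\sum_{z\in A}e^{\mathrm i\xi z}.
$$

Parseval's identity and Markov's inequality give

$$
\operatorname{meas}\{\xi\in\mathbb T:|\widehat A(\xi)|\ge\rho\}\le\frac1{|A|\rho^2}. \tag{2}
$$

A *superlevel set* of $P:[n]\to\mathbb R$ is a set $\{z:P(z)>y\}$. Each $P$ has at most $n+1$ of them.

In the lower bounds $L$ is taken large after all constants are fixed. The standing assumptions give $m=n^{o(1)}$, $k\to\infty$ and $\tau\to\infty$.

## C Theoretical Analysis of Frequency Recovery

**Problem Setup.** Fix constants $\sigma,\delta\in(0,1/4]$ and $\kappa\in(0,1)$, and put $K=n^\kappa$. The angles $\xi_{h,f}=W\omega_{h,f}$ and $\phi_{h,f}$ are independent and uniform on $\mathbb T$. For $F\subseteq[m]$, let $u_{h,F}$ be the part of the sum $u_h$ indexed by $F$. Define the sets of slots

$$
S_h=\{\tau\le u_h<\tau+1\},\qquad O_h=\{u_h\le\tau-1\},\qquad V_h(F)=\{u_{h,F}\le(1-\delta/2)\tau\}.
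$$

We will place distractors in $O_h$ and test needles in $S_h$. On $V_h(F)$, the frequencies in $F$ cannot account for a high score by themselves.

For a given query, the *profile* of a head is the rotary part of the logit that it gives to a needle in slot $z$. It has the form

$$
P(z)=\operatorname{Re}\sum_f c_f e^{\mathrm i\theta_fWz},\qquad \sum_f|c_f|\le B.
$$

**Definition 1 (Rounding rules and cells).** Consider a class of layers whose heads are split into at most $G$ groups. A *rounding rule*, fixed before the task is drawn, makes two assignments.

1. To each head and query it assigns a function $\widetilde P$ with $\max_z|\widetilde P(z)-P(z)|\le1$.
2. To each superlevel set of $\widetilde P$ it assigns a set that differs from it in at most $K/(2m)$ slots.

The sets obtained are the *cells* of the head. Let $\mathcal N(r)$ be the number of $r$-tuples of subsets of $[n]$ that are, in some layer of the class, all cells of heads in one group.

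**Proposition 1 (Counting criterion).** *There is an absolute constant $C_1$ for which the following holds. Put*

$$
R=\Big\lceil C_1\delta^{-2}\Big(1+\frac{1-\kappa}{\sigma\kappa}\Big)\Big\rceil .
$$

*Suppose that a class has a rounding rule with $\mathcal N(gR)\le K^{(1-2\delta)gm}$. Then, with probability $1-o(1)$, every layer in the class that solves NRP satisfies*

$$
N\Lambda>\frac{n^{1-\sigma-\kappa}}{800\,m}.
$$

The proof is in Appendix D.1. The useful feature is that $R$ depends on neither $N$ nor $L$.

## D Proofs

### D.1 Proof of Proposition 1

The first two lemmas describe a typical task. The third extracts a cell from any solution.

**Lemma 1.** *With probability $1-o(1)$, for every $h$ we have $|S_h|\ge n^{1-\sigma}/(2m)$ and*

$$
|S_h\setminus V_h(F)|\le\frac{256}{\delta^2k}|S_h|\qquad\text{whenever }|F|\le(1-\delta)m.
$$

**Proof.** Fix $h$ and drop it from the notation. Put $Y_f(z)=\cos(\xi_fz+\phi_f)$. For distinct $z,z'$, the pair $(\xi_fz+\phi_f,\xi_fz'+\phi_f)$ is uniform on $\mathbb T^2$. So the vectors $Y(z)$ are pairwise independent, and each has i.i.d. coordinates.

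**1. The probability of one slot.** A sum of $j$ coordinates is symmetric, with second moment $j/2$ and fourth moment at most $3j^2/4$. By the Paley–Zygmund inequality applied to its square, it is at least $\sqrt j/2$ with probability at least $1/24$. Split $[m]$ into $k$ blocks of size at least $m/(2k)$. Then

$$
\mathbb P\big(u(z)\ge\sqrt{mk/8}\big)\ge24^{-k}\ge n^{-\sigma}.
$$

The choice of $\tau$ gives $p:=\mathbb P(z\in S)\ge n^{-\sigma}/m$.

**2. Concentration.** Each of the $m^2+1$ quantities $|S|$ and $\sum_{z\in S}Y_f(z)Y_{f'}(z)$ has variance at most $np$. By Chebyshev's inequality, all are within $np/(2m)$ of their means, except with probability $O(m^4/(np))=o(1)$. Assume that they are. In particular $|S|\ge np/2$.

**3. All sets $F$ at once.** Put $a_f=\mathbf 1\{f\in F\}-|F|/m$. Then $\sum a_f=0$, $|a_f|\le1$ and $\sum a_f^2\le m/4$. Conditioned on $z\in S$, the coordinates of $Y(z)$ are exchangeable, so

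$$
\mathbb E\Big[\Big(\sum_fa_fY_f\Big)^2\,\Big|\,z\in S\Big]=\Big(\sum_fa_f^2\Big)\,\mathbb E[Y_1^2-Y_1Y_2\mid z\in S]\le\frac m2 .
$$

Expanding the square and using step 2, we get, for every $F$,

$$
\sum_{z\in S}\Big(u_F(z)-\frac{|F|}m u(z)\Big)^2\le\frac{npm}2+m^2\cdot\frac{np}{2m}\le2m|S| .
$$

If $|F|\le(1-\delta)m$ and $z\in S\setminus V(F)$, the bracket is at least $\delta\tau/2-1\ge\delta\tau/4$. The claim follows from $\tau^2\ge mk/8$. ∎

**Lemma 2.** *Let $\Delta=C_2\kappa^{-1}\ln(n/K)$ for a large absolute constant $C_2$. With probability $1-o(1)$, for every $h$, every $A\subseteq[n]$ with $|A|\ge K$, and every $\rho\in[1/m,1]$,*

$$
\#\{f:|\widehat A(\xi_{h,f})|\ge\rho\}\le\Delta/\rho^2 .
$$

**Proof.** First fix $h$ and $\rho\in[1/(2m),1]$.

**1. A short description of $A$.** Call $z\mapsto\pm\cos\xi z$ and $z\mapsto\pm\sin\xi z$ *tests*, for $\xi$ in the grid $(2\pi/n^2)\mathbb Z$. There are at most $4n^2$ tests. Let $\mu$ be uniform on $A$, and start with $\nu$ uniform on $[n]$. While some test $\psi$ has $\mathbb E_\mu\psi-\mathbb E_\nu\psi>\rho/8$, multiply $\nu$ by $e^{\rho\psi/8}$ and normalize.

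By Hoeffding's lemma, a step changes the relative entropy $D(\mu\Vert\nu)$ by

$$
-\tfrac\rho8\mathbb E_\mu\psi+\ln\mathbb E_\nu e^{\rho\psi/8}\le-\tfrac{\rho^2}{64}+\tfrac{\rho^2}{128}=-\tfrac{\rho^2}{128}.
$$

This entropy is nonnegative and starts at no more than $\ln(n/K)$. So there are at most $j=\lfloor128\rho^{-2}\ln(n/K)\rfloor$ steps, and at most $(4n^2+1)^j\le n^{3j}$ possible final measures.

**2. Few possible spectra.** Suppose that $A$ and $A'$ have the same final measure. On the grid, $|\widehat A-\widehat{A'}|\le\sqrt2\rho/4$. Both transforms are $n$-Lipschitz, so everywhere

$$
|\widehat A-\widehat{A'}|\le\sqrt2\rho/4+2\pi/n\le\rho/2 .
$$

Choose one $A'$ for each final measure and form the set $\{|\widehat{A'}|\ge\rho/2\}$. This gives at most $n^{3j}$ deterministic subsets of $\mathbb T$, each of measure at most $16m^2/K$ by (2). For every $A$, one of them contains $\{|\widehat A|\ge\rho\}$.

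**3. Union bound.** Put $r=\lceil8j/\kappa\rceil$. The probability that one of these subsets contains $r$ of the $\xi_{h,f}$ is at most

$$
n^{3j}(16m^3/K)^r\le n^{3j}K^{-r/2}\le1/n .
$$

Sum over $h$ and over the $O(\log m)$ powers of two in $[1/(2m),1]$. Rounding a general $\rho$ down to a power of two changes only $C_2$. ∎

**Lemma 3.** *Suppose that a layer solves NRP and that $T\subseteq S_h$ has $|T|\ge200N\Lambda K$. Then some head has a cell $A$ with*

$$
|A\cap T|\ge K+2m|A\cap O_h| .
$$

**Proof.** **1. One head notices many needles.** Take the `NO` input with query $h$ and needles exactly on $O_h$. Adding a needle at any $z\in T$ makes it a `YES` input, which changes the layer's output by at least $1/3$.

Let $\alpha_j(z)$ and $\alpha_j'(z)$ be the weights that head $j$ gives to slot $z$ before and after this change. Compare each of the two head outputs with the output obtained by deleting slot $z$. This shows that they differ by at most $2\alpha_j(z)+2\alpha_j'(z)$. We have $\sum_z\alpha_j(z)\le1$, and

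$$
\alpha_j'(z)\le\gamma_j(z):=\min\Big\{1,\ \frac{e^{P_j(z)}}{\sum_{z'\in O_h}e^{P_j(z')}}\Big\},
$$

where $\gamma_j=1$ if $O_h$ is empty. Changing the arguments of $\Phi$ one at a time and summing over $z\in T$ gives

$$
\frac{|T|}3\le2\Lambda\sum_{j=1}^N\Big(1+\sum_{z\in T}\gamma_j(z)\Big).
$$

Hence some head has $\sum_{z\in T}\gamma_j(z)\ge32K$.

**2. Passing to a cell.** Define $\widetilde\gamma$ from $\widetilde P_j$ in the same way. Then $\widetilde\gamma\ge e^{-2}\gamma_j$, so $\sum_T\widetilde\gamma\ge4K$. Also $\sum_{O_h}\widetilde\gamma\le1$. For $0<y<1$, the set $A_y=\{\widetilde\gamma>y\}$ is a superlevel set of $\widetilde P_j$, and

$$
\int_0^1\big(|A_y\cap T|-2m|A_y\cap O_h|\big)\,dy\ge4K-2m\ge3K .
$$

Choose $y$ at which the integrand is at least $3K$. Replacing $A_y$ by its cell lowers the integrand by at most $(1+2m)K/(2m)\le2K$. ∎

**Proof of Proposition 1.** Given $h$ and a list of sets $A_1,A_2,\dots\subseteq[n]$, define $F_0=\varnothing$ and proceed as follows. Put $A_r^\circ=A_r\cap V_h(F_{r-1})$. If $|A_r^\circ|\ge K$, let

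$$
F_r=F_{r-1}\cup\{f:|\widehat{A_r^\circ}(\xi_{h,f})|\ge1/m\}.
$$

Otherwise let $F_r=F_{r-1}$. The list *reveals* $h$ if its final index set has at least $(1-\delta)m$ elements.

**1. A fixed list rarely reveals $h$.** Fix a list of length $R$ and condition on the phases. There are at most $(R+1)^m$ chains $F_1\subseteq\dots\subseteq F_R$. Fix one, and expose the frequencies in the order that it prescribes.

The set $A_r^\circ$ is determined by the frequencies indexed by $F_{r-1}$. By (2), each frequency indexed by $F_r\setminus F_{r-1}$ must then fall in an already determined set of measure at most $m^2/K$. So the list reveals $h$ with probability at most

$$
(R+1)^m(m^2/K)^{(1-\delta)m}.
$$

For fixed lists these events are independent across $h$. Consider the event that some tuple counted by $\mathcal N(gR)$, cut into $g$ lists of length $R$, reveals $g$ distinct queries. Its probability is at most

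$$
H^g\,\mathcal N(gR)\big[(R+1)^m(m^2/K)^{(1-\delta)m}\big]^g\le H^g\big[(R+1)m^2K^{-\delta}\big]^{gm}=o(1).
$$

Assume that this event fails and that the conclusions of Lemmas 1 and 2 hold. Suppose that a layer of the class solves NRP with $N\Lambda\le n^{1-\sigma-\kappa}/(800m)$. We derive a contradiction.

**2. Extending a list.** Fix $h$. Keep one list of cells for each group, initially empty, and let $F^{(1)},\dots,F^{(G)}$ be their current index sets. Suppose that no list reveals $h$ yet. By Lemma 1 and $k\to\infty$, the set

$$
T=S_h\cap\bigcap_{a=1}^GV_h(F^{(a)})
$$

has size at least $|S_h|/2\ge n^{1-\sigma}/(4m)\ge200N\Lambda K$. Lemma 3 gives a cell $A$ of a head in some group $a$. Append it to that group's list.

Write $F=F^{(a)}$ for the index set before appending, and put $A^\circ=A\cap V_h(F)$. Since $A^\circ\supseteq A\cap T$, it has at least $K$ slots, and at most a $1/(2m)$ fraction of them lie in $O_h$.

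**3. Each extension makes progress.** We have $u_h>\tau-1$ outside $O_h$, and $u_h\ge-m\ge\tau-1-2m$ everywhere. So the mean of $u_h$ on $A^\circ$ is at least $\tau-2$. The mean of $u_{h,F}$ there is at most $(1-\delta/2)\tau$. Subtracting,

$$
\sum_{f\notin F}|\widehat{A^\circ}(\xi_{h,f})|\ge\delta\tau/2-2 .
$$

Let $E$ be the set of newly added indices. The terms outside $E$ total at most $1$, so those in $E$ total at least $\delta\tau/4$. By Lemma 2, the $i$-th largest term in $E$ is at most $\sqrt{\Delta/i}$. It is also at most $1\le\sqrt{m/i}$. Therefore $\delta\tau/4\le2\sqrt{|E|\min\{\Delta,m\}}$, and

$$
\frac{|E|}m\ge\frac{\delta^2k}{512\min\{\Delta,m\}}\ge\frac{\delta^2}{512}\min\Big\{1,\frac{\sigma\kappa}{5C_2(1-\kappa)}\Big\}\ge\frac1R
$$

for a suitable $C_1$.

**4. One group reveals $g$ queries.** By step 3 the process stops, and some group then has a list of length at most $R$ that reveals $h$. Repeat its last cell to reach length $R$. This can only enlarge the final index set.

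There are $H$ queries and at most $G$ groups, so one group does this for $\lceil H/G\rceil=g$ queries. Its $g$ lists form a tuple excluded in step 1. ∎

### D.2 Proof of Theorem 2

Pad all heads to $m'=\lfloor\beta m\rfloor$ pairs and take $B=n^\eta$.

**1. Learned schedules.** Round each $W\theta_f\in\mathbb T$ to a grid with at most $14nB$ points and spacing at most $1/(2nB)$. This changes a profile by at most $1/2$. Then round the real and imaginary parts of each $c_f$ to the nearest multiple of $1/(2m')$, which changes it by at most another $1/2$. Let the cells be the superlevel sets of the rounded profiles.

All heads in a group have the same rounded schedule. Hence

$$
\mathcal N(r)\le(14nB)^{m'}\big[(6m'B)^{2m'}(n+1)\big]^r .
$$

For fixed $r$, the assumptions $m\to\infty$ and $m=n^{o(1)}$ give

$$
\log_n\mathcal N(r)\le\beta m\big(1+(2r+1)\eta+o(1)\big).
$$

Take $\sigma=\varepsilon/4$ and $\kappa=\beta/g+\varepsilon/3$. Choose $\delta$ so that $(1-2\delta)\kappa g>\beta$. This fixes $R$. Then choose $\eta$ so that

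$$
\beta\big(1+(2gR+1)\eta\big)<(1-2\delta)\kappa g .
$$

Proposition 1 gives $N\Lambda>n^{1-\beta/g-7\varepsilon/12}/(800m)$, which proves (i).

**2. Schedules from $\Theta$.** Put all heads in one group, so that $g=H$ in Proposition 1. Round each head's schedule to the center of a covering cube that contains it. This changes a profile by at most $B/L\le1/2$. Round the coefficients as before. Now

$$
\mathcal N(r)\le\big[n^{o(m)}(6m'B)^{2m'}(n+1)\big]^r\le n^{(2\beta\eta r+o(1))m}.
$$

Take $\sigma=\varepsilon/4$, $\kappa=\varepsilon/3$ and $\delta=1/4$, and then take $\eta$ small. Proposition 1 proves (ii). ∎

### D.3 Proof of Theorem 3

With unbounded logits we cannot round the parameters, so we round the sets instead. We use Warren's theorem (1968): $M$ real polynomials of degree at most $D$ in $j\le M$ variables take at most $(4eDM/j)^j$ sign vectors in $\{-1,1\}^M$.

Let $m'=\lfloor\beta m\rfloor$. Write $\mathcal A_\theta$ for the family of all superlevel sets of profiles with schedule $\theta\in\mathbb R^{m'}$.

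**Lemma 4.** *Let $I\subseteq[n]$ have size $\ell\ge m'$. As $\theta$ varies, the number of tuples $(A_1\cap I,\dots,A_r\cap I)$ with $A_1,\dots,A_r\in\mathcal A_\theta$ is at most*

$$
(2\ell+1)^{3m'r}\,(66\,nr\ell)^{m'} .
$$

**Proof.** Put $x_f=\cos W\theta_f$. In terms of Chebyshev polynomials,

$$
\cos(W\theta_fz)=T_z(x_f),\qquad \sin(W\theta_fz)=\sin(W\theta_f)\,U_{z-1}(x_f).
$$

Let $\Psi(x)$ be the $\ell\times(2m'+1)$ matrix whose row $z\in I$ lists $1$, all $T_z(x_f)$ and all $U_{z-1}(x_f)$. Its entries have degree at most $n$. After moving the threshold slightly, membership in $A\cap I$ is given by the signs $\epsilon_z\in\{-1,1\}$ of a vector $\Psi(x)w$ with no zero entry.

Choose columns that form a basis of the column space, and restrict $w$ to them. The polyhedron

$$
\{w:\ \epsilon_z(\Psi(x)w)_z\ge1\text{ for all }z\in I\}
$$

is then nonempty and contains no line, so it has a vertex. The vertex solves an invertible square system of equations $(\Psi(x)w)_z=\epsilon_z$. Record the columns, rows and right-hand sides of this system. Each column is either unused or paired with a row and a sign, so there are at most $(2\ell+1)^{3m'}$ records.

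Given a record, Cramer's rule writes $(\Psi(x)w)_z=D_z(x)/D_0(x)$ for fixed polynomials of degree at most $3m'n$. Thus $\epsilon_z$ is the sign of the nonzero number $D_z(x)D_0(x)$.

Given all $r$ records, the tuple is determined by the signs of $r\ell$ polynomials of degree at most $6m'n$ in the same $m'$ variables. Warren's theorem allows at most $(24e\,nr\ell)^{m'}$ outcomes. ∎

**Proof of Theorem 3.** **1. The rounding rule.** By Lemma 4 with $I=[n]$ and $r=1$, the family $\mathcal A=\bigcup_\theta\mathcal A_\theta$ has at most $n^{6m'}$ members. Put

$$
\ell=\lceil26\,mm'(n/K)\ln n\rceil=n^{1-\kappa+o(1)} .
$$

A sample of $\ell$ independent uniform slots misses a given set of more than $K/(2m)$ slots with probability at most $n^{-13m'}$. There are at most $n^{12m'}$ pairs in $\mathcal A$. So there is a set $I$, padded to size $\ell$, such that members of $\mathcal A$ that agree on $I$ differ in at most $K/(2m)$ slots.

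Take $\widetilde P=P$. Choose one representative in $\mathcal A$ for each possible intersection with $I$, and let the cell of $A$ be the representative of $A\cap I$. Lemma 4 gives

$$
\log_n\mathcal N(r)\le\beta m\big(1+(3r+1)(1-\kappa)+o(1)\big).
$$

**2. The constants.** Choose $\delta$ so that $(1-2\delta)g>\beta$, and put $\kappa=1-2\sigma$. Then $(1-\kappa)/(\sigma\kappa)\le4$, so $R\le R_0:=\lceil5C_1\delta^{-2}\rceil$ for every $\sigma\le1/4$. Choose $\sigma$ so small that

$$
\beta\big(1+2\sigma(3gR_0+1)\big)<(1-2\delta)(1-2\sigma)g .
$$

Proposition 1 gives $N\Lambda>n^{\sigma}/(800m)\ge n^{\sigma/2}$. ∎

### D.4 Proof of Theorem 4

Split the target's heads into at most $G$ groups of at most $g$ heads. We build one schedule for each group. Put $\rho=\varepsilon/B_0$, and write $z=t/W$, which need not be an integer. Constants in $X^{O(1)}$ depend only on $H$.

**1. The common schedule.** Let $p_0=\lceil(L/(\rho W))^{1/g}\rceil$. Bertrand's postulate gives distinct primes $p_1,\dots,p_g\in(p_0,2^gp_0]$. Their product $Q$ is at least $L/(\rho W)$. For each head $h$ of the group, write

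$$
\omega_{h,f}=\bar\theta_f+\frac{2\pi}{WQ}(a_{h,f}+e_{h,f}),\qquad a_{h,f}\in\mathbb Z,\quad|a_{h,f}|\le Q/2,\quad|e_{h,f}|\le1 .
$$

By the Chinese remainder theorem there is an integer $a_f$ with $|a_f|\le Q/2$ and $a_f\equiv a_{h,f}\pmod{p_h}$ for all $h$. Set $\theta_f=\bar\theta_f+2\pi a_f/(WQ)$.

Now fix a head $h$, with logit $s$ and values $v$. Put

$$
M=Q/p_h\le X^{O(1)}n^{1-1/g},\qquad \nu_f=2\pi(a_{h,f}-a_f)/Q .
$$

Then $\nu_f\in(2\pi/M)\mathbb Z$ and $|\nu_f|\le2\pi$. Also $|\omega_{h,f}t-\theta_ft-\nu_fz|\le2\pi\rho$ for $0\le t\le L$.

For a real center $c$, let $s_c$ be the logit (1) obtained from $s$ by using the schedule $\theta$ and replacing $\mathsf q_f$ with $\mathsf q_fe^{\mathrm i\nu_fc}$. We always have $|s_c-s|\le2B_0$. Moreover,

$$
|s_c-s|\le4\pi\varepsilon\qquad\text{if }\operatorname{dist}(z-c,M\mathbb Z)\le\rho. \tag{3}
$$

**2. Selecting a residue class.** Let $w=\lceil(M/\rho)^{1/J}\rceil$, so that $2\le w\le X^{O(1)}$. Define

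$$
\psi(z)=\sum_{j\ge0:\ w^j<M/\rho}\big(1-\cos(2\pi w^jz/M)\big).
$$

This sum has at most $J$ terms. It is even, $M$-periodic and $(4\pi/\rho)$-Lipschitz. Append its frequencies $2\pi w^j/(MW)$ to the schedule. Over all heads of the group this adds at most $gJ$ pairs.

Suppose that $d=\operatorname{dist}(z,M\mathbb Z)\ge\rho$. The numbers $w^jd/M$ start at no more than $1/2$, grow by factors of $w$, and end at no less than $1/w$. One of them therefore lies in $[1/(2w),1/2]$. Since $1-\cos2\pi x\ge8x^2$ on $[0,1/2]$,

$$
\psi(z)\ge2/w^2\qquad\text{if }\operatorname{dist}(z,M\mathbb Z)\ge\rho. \tag{4}
$$

**3. A partition of unity.** For $\Gamma\ge1$ put $U=\lceil4\pi\Gamma/(\rho\varepsilon)\rceil$. Choose $\Gamma=X^{O(1)}$ so that

$$
MUe^{-2\Gamma/w^2}\le\varepsilon e^{-2B_0}. \tag{5}
$$

This is possible because $w$, $\ln M$, $B_0$ and $1/\varepsilon$ are at most $X^{O(1)}$, while $U$ grows only linearly in $\Gamma$. Let $c$ range over the $MU$ centers $0,1/U,\dots,M-1/U$, and define

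$$
\Sigma(z)=\sum_ce^{-\Gamma\psi(z-c)},\qquad \chi_c(z)=e^{-\Gamma\psi(z-c)}/\Sigma(0).
$$

The function $\Sigma$ has period $1/U$, and $\ln\Sigma$ is $(4\pi\Gamma/\rho)$-Lipschitz. So $\sum_c\chi_c(z)\in[e^{-\varepsilon},e^{\varepsilon}]$. Also $1\le\Sigma(0)\le MU$. By (4) and (5), the centers that fail the condition in (3) have total weight at most $\varepsilon e^{-2B_0}$. Consequently, for all tokens and lags,

$$
\sum_c\chi_c(t/W)\,e^{s_c(x,y,t)}=e^{s(x,y,t)+O(\varepsilon)}. \tag{6}
$$

**4. The heads.** Define

$$
(Y_c,Z_c)=\sum_{t=1}^L\chi_c(t/W)\,e^{s_c(x_0,x_t,t)}\,\big(v(x_t),1\big).
$$

Add one more index $c=*$, with $(Y_*,Z_*)=e^{s(x_0,x_0,0)}(v(x_0),1)$. This term depends only on the query, so the readout can supply it.

Use one head for each center $c$ and each integer level $\ell$ from $-\lceil B_0\rceil$ to $\ell_{\max}$. By (6), we can choose $\ell_{\max}=O(B_0+\ln(L/\varepsilon))$ so that $\sum_cZ_c\le\varepsilon e^{\ell_{\max}}$ on every input. Here and below the sum includes $*$.

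Head $(c,\ell)$ gives context tokens the logit $s_c+\ln\chi_c(t/W)$ and the value $(v,1)/\sqrt2$. It gives the query token the logit $\ell$ and the value $0$. These logits have the form (1). The appended pairs supply the cosines in $\ln\chi_c$, and one unrotated coordinate supplies its constant term on $\mathcal X$ and the level on $\mathcal Q$. All other key coordinates are set to zero on $\mathcal Q$.

The head outputs $(Y_c,Z_c)/(\sqrt2(Z_c+e^\ell))$. There are $MU\cdot X^{O(1)}\le X^{O(1)}n^{1-1/g}$ such heads, each of logit scale at most $X^{O(1)}$.

**5. The readout.** For each level, form

$$
(y_\ell,\zeta_\ell)=\sum_c\frac{(Y_c,Z_c)}{Z_c+e^\ell}.
$$

At the lowest level, the term $c=*$ gives $\zeta_\ell\ge1/2$. At the highest, $\zeta_\ell\le\varepsilon$. Since $\zeta_{\ell+1}\ge\zeta_\ell/e$, some level has $\zeta_\ell\in[\varepsilon/e,\varepsilon]$.

Let $\operatorname{cut}$ equal $1$ on $(-\infty,\varepsilon]$ and $0$ on $[2\varepsilon,\infty)$, and be linear in between. Let $\Pi$ be the projection onto the unit ball. The readout computes

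$$
(y,\zeta)=\sum_\ell\operatorname{cut}(\zeta_\ell)\,\Pi(y_\ell,\zeta_\ell),\qquad \widehat o_h=\frac{y}{\max\{\varepsilon/e,\ \zeta,\ \Vert y\Vert\}} .
$$

Each head affects one summand. That summand and the final quotient are both $O(1/\varepsilon)$-Lipschitz, so the gain is $O(\varepsilon^{-2})$.

On an actual input $\Vert y_\ell\Vert\le\zeta_\ell$, so $\Pi$ leaves every contributing term unchanged. Moreover $\zeta\ge\varepsilon/e$, and hence $\widehat o_h=y/\zeta$. Every contributing level has $\zeta_\ell\le2\varepsilon$, which implies

$$
(1-2\varepsilon)e^{-\ell}\le(Z_c+e^\ell)^{-1}\le e^{-\ell}\qquad\text{for all }c .
$$

By (6), $\widehat o_h$ is therefore an average of $v(x_0),\dots,v(x_L)$ with weights proportional to $e^{s(x_0,x_t,t)+O(\varepsilon)}$. It lies within $O(\varepsilon)$ of $o_h$.

**6. A schedule fixed in advance.** Take $M=Q=\lceil L/(\rho W)\rceil$ and $a_f=0$ for all heads. Then $\theta=\bar\theta$, and (3) still holds. Steps 2–5 apply with $M\le X^{O(1)}n$, and the appended frequencies do not depend on the target's weights or frequencies. ∎

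### D.5 Proof of Theorem 1

**(i)** Let $B_0,\Lambda_0\in[1,L^{o(1)}]$ bound the target's logit scale and gain. Apply Theorem 4 with $J=\lfloor\min\{\sqrt m,\ln L\}\rfloor$ and accuracy $1/(10\Lambda_0\ln L)$. Then $J\to\infty$, $J=o(m)$ and $X=L^{o(1)}=n^{o(1)}$. The vectors $\widehat o_h$ lie in the unit ball, so we can apply the target's readout to them. The resulting layer is moderate and has error $O(1/\ln L)$.

**(ii)** The case $g=1$ is trivial, so assume $g\ge2$ and $\varepsilon<1/2$. Apply Theorem 2(i) with $\beta=1+\varepsilon/3$ and with $\varepsilon/3$ in place of $\varepsilon$. For each large $L$, choose a task for which its conclusion holds, and take the head-wise solution of Section 3.1 as the target.

A moderate layer with $(1+o(1))m$ pairs eventually has at most $\beta m$ pairs, $B\le n^\eta$ and $\Lambda\le n^{\varepsilon/3}$. If it is within $1/4$ of the target, it solves NRP. Hence $N\ge n^{1-1/g-\varepsilon}$.

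**(iii)** Repeat these two arguments with the last sentence of Theorem 4, and with Theorem 2(ii) for a set $\Theta$ consisting of one schedule. ∎
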